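# The Cost of Adaptivity in Copies of the Budget: Exact Rates for Natural Privacy Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural privacy filter accepts adaptively chosen queries while their exact composition stays below a budget. Regehr et al. showed that, degenerate queries aside, it delivers every budget only when compositions of queries are totally ordered. We determine what it delivers otherwise, by counting the copies of the budget needed to dominate the interaction. Take a budget made of $n\to\infty$ copies of a standard guarantee, and any query family with total variation bounded away from one. We show that the overhead is exactly the best constant in a martingale inequality for Rényi curves. This overhead is at most $3/2$, for unrestricted queries it is at most $2$, and both constants are optimal. For a single arbitrary budget, we show that $k$ rounds can cost all $k$ copies. However, $O(\log(1/\gamma))$ copies suffice up to an additive error $\gamma$, for all budgets, queries and numbers of rounds.

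## 1 Introduction

A privacy filter [RRUV16] lets an analyst choose the privacy parameters of each query after seeing earlier answers, and halts the interaction to protect a fixed budget. This freedom costs nothing for pure differential privacy (DP) [RRUV16], Rényi DP [FZ21] or Gaussian DP (GDP) [ST22, KTH23].

Exact accounting behaves differently. The *natural filter* composes the privacy loss distributions (PLDs) of the queries and compares the result with a budget $B$. Regehr, Hu, Leeman, Manurangsi, Tholoniat and Lécuyer [RHL+26, Theorem 16] proved that, for non-degenerate queries, this filter delivers every budget exactly when all compositions of queries are totally ordered. Tran, Koskela, Räisä and Honkela [TKRH26] independently obtained a characterization under regularity assumptions.

Few families are totally ordered, and these characterizations do not measure the loss for the others. Regehr et al. also give a quantitative bound, for symmetric queries and an $(\varepsilon,\delta)$ budget [RHL+26, Theorem 17]. After $k$ rounds the filter is $(\chi(\varepsilon+1),\chi\delta)$-DP, with $\chi=O((\log k+\log(1+1/\varepsilon))\log(1/\delta))$.

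We measure the loss in copies of the budget, a unit that makes sense for every budget. Our contributions are as follows.

- In §4 and §5, we give an exact formula for the asymptotic overhead. It covers every family with total variation bounded away from one, together with every pure, approximate or Gaussian budget.
- In §6, we show that the worst overhead among such families is $3/2$, and the worst overhead among all families is $2$.
- In §7, we extend the quantitative bound of [RHL+26] to every budget, with no symmetry assumption and no dependence on $k$.
- In §8, we show that exact domination of $k$ rounds can require $k$ copies of the budget. Hence the additive error in §7 cannot be removed.

Several ideas come from elsewhere. Mu, Pomatto, Strack and Tamuz [MPST21] compare independent experiments by counting copies and using large deviations, and Appendix A follows their approach. Hayashi [Hay09] showed that adaptivity does not improve the error exponents for classical channel discrimination when the number of uses is fixed. Here the constraint is on the composed experiment instead. The link between concave envelopes and martingales is that of Aumann and Maschler [AM95]. The constants $3/2$ and $2$ mirror fractional and integral scheduling on two machines [CKK10, NR01], and the weights in Lemma 5 are those of [CKK10]. Section 7 uses stopping arguments in the style of Hoffmann-Jørgensen [HJ74] and the principle of conditioning [Jak86].

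## 2 Overview of Results and Techniques

### 2.1 Background

Write $\oplus$ for composition and $\preceq$ for the Blackwell order. The natural filter for a family $\mathcal L$ accepts $L_1,\dots,L_t\in\mathcal L$ while $L_1\oplus\dots\oplus L_t\preceq B$. Let $N(\mathcal L,B)$ be the least PLD dominating every interaction with it. We define the *rate*
$$\rho(\mathcal L,B):=\inf\{r\ge1:\ N(\mathcal L,B^{\oplus n})\preceq B^{\oplus\lceil rn\rceil}\text{ for all large }n\}.$$
A free filter has rate $1$. Any filter that accepts all non-adaptively affordable sequences is at least as permissive as the natural filter, so our lower bounds apply to it too.

### 2.2 The Rate is the Constant in a Martingale Inequality

The *Rényi curve* of a PLD is the concave function $\psi_L(\alpha)=-\ln\mathbb E_{Z\sim L}e^{-\alpha Z}$ on $(0,1)$. A fixed sequence of queries costs $\sum_t\psi_{L_t}(\alpha)$. To first order, full adaptivity allows the order $\alpha$ to move as a martingale.

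**Theorem (Informal, see Theorem 1).** *The rate is the least $r\ge1$ such that*
$$\mathbb E\sum_t\psi_{L_t}(\alpha_t)\le rn\,\psi_B(\alpha_0)$$
*for all $n$, all martingales $(\alpha_t)$ in $(0,1)$, and all adapted queries whose composition is always dominated by $B^{\oplus n}$.*

The lower bound comes from the Bellman equation of [RHL+26]. For the upper bound, we separate the curve of each query from the value of the remaining game by a line. This line specifies a change of measure for that round.

### 2.3 How Large Can the Rate Be?

**Theorem (Informal, see Theorem 2).** *The largest rate is $3/2$ if queries have total variation bounded away from one, and $2$ otherwise.*

In the first case, running the natural filter on any fixed fraction below $2/3$ of a large budget therefore gives a valid filter.

### 2.4 A Single Budget Can Be Spent Many Times

Rates concern large budgets, and they are determined by the part of the privacy profile where $\delta$ is close to one. Our remaining results are not asymptotic, and they also address small $\delta$.

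**Theorem (Informal, see Theorems 3 and 4).** *For every $B$, the natural filter is dominated by $O(\log(1/\gamma))$ copies of $B$, up to an additive $\gamma$ in $\delta$. Without the additive term, $k$ rounds can require exactly $k$ copies.*

## 3 Preliminaries

Fix two neighbouring datasets. A query has output laws $P$ and $Q$ on them. Its PLD $L$ is the law of $Z=\ln(dP/dQ)\in(-\infty,\infty]$ under $P$. Probabilities are under $P$ unless stated otherwise. Composition $\oplus$ is convolution, with identity $\mathrm{Id}$. Query families contain $\mathrm{Id}$ and exclude the point mass $\infty$. We write $\mathcal L_{\rm all}$ for the largest such family and $G_\mu$ for the PLD of $\mu$-GDP.

For $\varepsilon\in\mathbb R$, put
$$\delta_L(\varepsilon):=\mathbb E(1-e^{\varepsilon-Z})_+=\max_T\big(P(T)-e^\varepsilon Q(T)\big),\qquad \operatorname{err}_L(\varepsilon):=1-\delta_L(\varepsilon)=\mathbb E\min\{1,e^{\varepsilon-Z}\},$$
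and set $\delta_L(-\infty)=1$. By Blackwell's theorem (see [DRS19]), $L\preceq L'$ if and only if $\delta_L\le\delta_{L'}$ everywhere.

Exchanging the datasets turns $\operatorname{err}_L(\varepsilon)$ into $e^\varepsilon\operatorname{err}_L(-\varepsilon)$. A PLD is *symmetric* if this leaves it unchanged. Symmetric PLDs need only be compared at $\varepsilon\ge0$.

A *privacy rule* $\Gamma$ lists the PLDs allowed after each finite sequence of PLDs, always including $\mathrm{Id}$. The rule remaining after a first query $L$ is $\Gamma|_L$. An adversary's transcript has loss $S=\sum_tZ_t$, where $Z_t$ has law $L_t$ given the past.

**Proposition 1** ([RHL+26, Proposition 10 and §4]). *There is a PLD, denoted $\operatorname{PLD}(\Gamma)$, whose profile $\delta$ is the pointwise supremum of the profiles of all $\Gamma$-adversaries. Adversaries with finitely many rounds give the same supremum. Moreover,*
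$$\operatorname{PLD}(\Gamma)=\sup\{L\oplus\operatorname{PLD}(\Gamma|_L): L\text{ is a legal first query}\}.$$

Thus $N(\mathcal L,B)$ is the PLD of the natural filter's rule. We write $N_k(\mathcal L,B)$ when there are at most $k$ rounds.

For $L\ne\infty$, the curve $\psi_L$ is smooth, concave and non-negative. It is additive under $\oplus$ and monotone under $\preceq$. The *$\alpha$-tilt* $e^{\psi_L(\alpha)-\alpha z}dL(z)$ is a probability law on $\mathbb R$ with mean $\psi_L'(\alpha)$ and variance $-\psi_L''(\alpha)$.

We also use the Rényi filter argument [FZ21]. The variable $e^{\lambda S}/\prod_t\mathbb E_{Z\sim L_t}e^{\lambda Z}$ has mean one whenever the factors are finite. So every adversary accepted under the budget $B$ satisfies
$$\mathbb Ee^{-\alpha S}\ge e^{-\psi_B(\alpha)}\quad(0<\alpha<1),\qquad \mathbb Ee^{\lambda S}\le\mathbb E_{Z\sim B}e^{\lambda Z}\quad(\lambda>0).\tag{1}$$

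Write $\ell_{U,V}(\alpha):=(1-\alpha)U+\alpha V$. The tangent to $\psi_L$ at $\alpha$ is $\ell_{u_L(\alpha),v_L(\alpha)}$, where
$$u_L(\alpha):=\psi_L(\alpha)-\alpha\psi_L'(\alpha)\ge0,\qquad v_L(\alpha):=u_L(\alpha)+\psi_L'(\alpha)\ge0.$$

The *erasure* $D_{U,V}$ outputs $\bot$ with probability $e^{-U}$ under $P$ and $e^{-V}$ under $Q$, and otherwise names the dataset. It satisfies
$$\psi_{D_{U,V}}=\ell_{U,V},\qquad \operatorname{err}_{D_{U,V}}(\varepsilon)=\min\{e^{-U},e^{\varepsilon-V}\},\qquad D_{U,V}^{\oplus n}=D_{nU,nV}.$$

**Definition 1.** A family $\mathcal L$ is *tame* if $\sup_{L\in\mathcal L}\delta_L(0)<1$. A budget $B\notin\{\mathrm{Id},\infty\}$ is *standard* if $B=B_0\oplus G_\mu$, where $\mu\ge0$ and the finite values of $B_0$ lie in a bounded set. We set $\rho(\mathcal L):=\sup_{B\text{ standard}}\rho(\mathcal L,B)$.

Every finite family is tame. Since $\operatorname{err}_L(0)\le e^{-\psi_L(1/2)}$, the value $\psi_L(1/2)$ is bounded over a tame family. Standard budgets include pure DP, approximate DP, GDP, approximate GDP and finitely supported PLDs.

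## 4 Rényi Curves of Query-Restricted Adversaries

The results of this section hold for every privacy rule.

**Definition 2.** A *plan* for $\Gamma$ consists of a martingale $\alpha_0,\dots,\alpha_k\in(0,1)$ on a finite filtered probability space, with $\alpha_0$ constant, and an adapted sequence $L_1,\dots,L_k$ that is always legal for $\Gamma$. In particular, $L_t$ may depend on $\alpha_t$. The *value* of the plan is $\mathbb E\sum_t\psi_{L_t}(\alpha_t)$. Let $\phi_\Gamma(\alpha)$ be the supremum of the values of plans with $\alpha_0=\alpha$.

The function $\phi_\Gamma$ is non-negative. It is concave because a plan can choose between two plans by a coin toss in its first step. Prefixing a plan with a legal first query $L$ gives
$$\psi_L+\phi_{\Gamma|_L}\le\phi_\Gamma.\tag{2}$$

**Lemma 1.** *For every rule, $\phi_\Gamma\le\psi_{\operatorname{PLD}(\Gamma)}$.*

*Proof.* We may assume $\operatorname{PLD}(\Gamma)\neq\infty$. Given a plan, let $\Psi_t$ be the Rényi curve of $\operatorname{PLD}(\Gamma|_{L_1,\dots,L_t})$. Proposition 1 gives $\Psi_{t-1}\ge\psi_{L_t}+\Psi_t$. Since $\Psi_{t-1}$ is concave and known at time $t-1$,
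$$\mathbb E\Psi_{t-1}(\alpha_{t-1})\ge\mathbb E\Psi_{t-1}(\alpha_t)\ge\mathbb E\psi_{L_t}(\alpha_t)+\mathbb E\Psi_t(\alpha_t).$$
Sum over $t$ and use $\Psi_k\ge0$. ∎

An approximate converse holds in the Blackwell order.

**Lemma 2.** *For $b>0$ and $\eta\in(0,1)$ there is a constant $C(b,\eta)$ with the following property. Suppose that every query allowed by $\Gamma$ has $\psi_L(1/2)\le b$, and that $\phi_\Gamma\le\ell_{U,V}$. Then*
$$\operatorname{PLD}(\Gamma)\preceq D_{U+\Delta,V+\Delta},\qquad\Delta=\eta(U+V)+C(b,\eta).$$

*Proof.* Let $\mathcal I=[\eta/4,1-\eta/4]$. We first consider one query $L$ and a line $\ell_{u,v}\ge\psi_L$. Necessarily $u,v\ge0$.

*Choosing a tilt.* Let $\alpha$ maximize $g=\psi_L-\ell_{u,v}\le0$ on $\mathcal I$. We claim that
$$u_L(\alpha)\le u+\tfrac\eta2(u+v),\qquad v_L(\alpha)\le v+\tfrac\eta2(u+v).\tag{3}$$
If $g'(\alpha)=0$, then $u_L(\alpha)-u=v_L(\alpha)-v=g(\alpha)\le0$. If $g'(\alpha)<0$, then $\alpha=\eta/4$ and $v_L(\alpha)-v=g(\alpha)+(1-\alpha)g'(\alpha)\le0$. In this case
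$$u_L(\alpha)\le\frac{\psi_L(\alpha)}{1-\alpha}\le u+\frac{\alpha}{1-\alpha}v\le u+\frac\eta2v.$$
The case $g'(\alpha)>0$ is symmetric.

*Bounding its variance.* There is $K_0=K_0(\eta)$ with $z^2e^{-\alpha z}\le K_0(1-e^{-z/2})^2$ for all real $z$ and all $\alpha\in\mathcal I$. Also,
$$\mathbb E(1-e^{-Z/2})^2\le2-2e^{-\psi_L(1/2)}\le2\psi_L(1/2)\le u+v.$$
Concavity and non-negativity give $\psi_L(\alpha)\le2b$. Bounding the variance of the tilt by its second moment, we get
$$|\psi_L''(\alpha)|\le K(u+v),\qquad K:=K_0e^{2b}.\tag{4}$$

*Induction.* Put $\beta=4\eta/K$ and $f(x,y)=\beta^{-1}\ln(e^{\beta x}+e^{\beta y})$. This function is increasing in both arguments, satisfies $f(x+a,y+a)=f(x,y)+a$, and has $\partial_y^2f\le\beta/4$. We show that the PLD $\Pi$ of any $k$-round adversary satisfies
$$-\ln\operatorname{err}_\Pi(\varepsilon)\le f(U,V-\varepsilon)+\eta(U+V)\qquad(\varepsilon\in\mathbb R).\tag{5}$$
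The induction is on $k$, for all $\Gamma,U,V$ satisfying the hypotheses at once. For $k=0$ the left side is $\max\{0,-\varepsilon\}$, and (5) holds because $U,V\ge0$.

Let $L$ be the first query. By (2), the concave function $\psi_L$ lies below the convex function $\ell_{U,V}-\phi_{\Gamma|_L}$. So some line $\ell_{u,v}$ lies between them. With $U'=U-u$ and $V'=V-v$, we have $\phi_{\Gamma|_L}\le\ell_{U',V'}$. Applying the induction hypothesis after each first answer gives
$$\operatorname{err}_\Pi(\varepsilon)\ge e^{-\eta(U'+V')}\,\mathbb E_{Z\sim L}\,e^{-f(U',V'-\varepsilon+Z)}.$$
Choose $\alpha$ as in (3), and let $\widetilde{\mathbb E}$ denote expectation under the $\alpha$-tilt. Jensen's inequality, Taylor's theorem, (3) and (4) yield
$$\begin{aligned}
-\ln\operatorname{err}_\Pi(\varepsilon)-\eta(U'+V')
&\le\widetilde{\mathbb E}\big[\psi_L(\alpha)-\alpha Z+f(U',V'-\varepsilon+Z)\big]\\
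&\le u_L(\alpha)+f\big(U',V'-\varepsilon+\psi_L'(\alpha)\big)+\tfrac\beta8|\psi_L''(\alpha)|\\
&=f\big(U'+u_L(\alpha),V'+v_L(\alpha)-\varepsilon\big)+\tfrac\beta8|\psi_L''(\alpha)|\\
&\le f(U,V-\varepsilon)+\eta(u+v).
\end{aligned}$$
This proves (5). The lemma follows from $f(x,y)\le\max\{x,y\}+\beta^{-1}\ln2$. ∎

## 5 Characterizing the Rate

Let $\phi_n$ denote $\phi_\Gamma$ for the natural filter with family $\mathcal L$ and budget $B^{\oplus n}$.

**Theorem 1.** *For every tame family $\mathcal L$ and every standard budget $B$,*
$$\rho(\mathcal L,B)=\max\Big\{1,\ \sup_{n\ge1}\ \sup_{0<\alpha<1}\frac{\phi_n(\alpha)}{n\,\psi_B(\alpha)}\Big\}.$$

The next lemma passes from erasures to the budget itself. Its proof is in Appendix A.

**Lemma 3.** *Let $\mathcal L$ be any family, let $B$ be standard, and let $1<s<r$. Suppose that, whenever $U,V>0$ and $\psi_B\le\ell_{U,V}$, we have $N(\mathcal L,B^{\oplus n})\preceq D_{snU,snV}$ for all large $n$. Then $\rho(\mathcal L,B)\le r$.*

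*Proof of Theorem 1.* Call the right side $\kappa$. Repeating each query of a plan $j$ times, with the martingale held fixed during the repetitions, shows that $\phi_{jn}\ge j\phi_n$. If $r>\rho(\mathcal L,B)$, Lemma 1 gives $j\phi_n\le\lceil rjn\rceil\psi_B$ for large $j$. Hence $\kappa\le r$.

Conversely, let $\kappa<s<r$, and let $\psi_B\le\ell_{U,V}$ with $U,V>0$. Then $\phi_n\le\ell_{\kappa nU,\kappa nV}$. Choose $\eta$ so that $\eta\kappa(U+V)<(s-\kappa)\min\{U,V\}$. Lemma 2 gives $N(\mathcal L,B^{\oplus n})\preceq D_{snU,snV}$ for large $n$, and Lemma 3 applies. ∎

For erasure budgets and for the worst budget, both $n$ and the Blackwell order disappear from the formula. Let $\mathcal C$ be the set of finite non-negative combinations of Rényi curves of $\mathcal L$. For $U,V>0$, let $\kappa_{U,V}$ be the least $r\ge1$ such that
$$\sum_t\psi_t\le\ell_{U,V}\text{ on every path}\quad\Longrightarrow\quad\mathbb E\sum_t\psi_t(\alpha_t)\le r\,\ell_{U,V}(\alpha_0)\tag{6}$$
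for all martingales as in Definition 2 and all adapted $\psi_t\in\mathcal C$.

**Corollary 1.** *For tame $\mathcal L$, we have $\rho(\mathcal L,D_{U,V})=\kappa_{U,V}$ and $\rho(\mathcal L)=\sup_{U,V>0}\kappa_{U,V}$.*

*Proof.* A plan for the budget $B^{\oplus n}$ satisfies $\frac1n\sum_t\psi_{L_t}\le\psi_B$. The curve $\psi_B$ lies below its tangent at $\alpha_0$, which we may raise arbitrarily little to make $U,V>0$. Theorem 1 now gives both upper bounds.

For the lower bounds, take $(\alpha_t,\psi_t)$ satisfying the premise of (6). Replace each $\psi_t=\sum_ic_i\psi_{A_i}$ by $\lfloor nc_i\rfloor$ copies of each $A_i$, padding with $\mathrm{Id}$ as needed. On each path the composition $L$ has $\psi_L\le\ell_{nU,nV}$.

Apply Lemmas 1 and 2 to the rule that allows only this path's sequence and passes. We get $L\preceq D_{U,V}^{\oplus n'}$ with $n'=(1+o(1))n$. So we have a plan for the budget $D_{U,V}^{\oplus n'}$ with value $n\,\mathbb E\sum_t\psi_t(\alpha_t)-O(1)$. Theorem 1 finishes the proof. ∎

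## 6 Sharp Universal Rates

**Theorem 2.**

1. *Every tame family has $\rho(\mathcal L)\le3/2$. The constant cannot be lowered, even for families of three non-trivial symmetric queries with finite support.*
2. *Every family has $\rho(\mathcal L)\le2$. Equality holds for the family of all symmetric queries.*

### 6.1 Upper Bounds

**Lemma 4.** *Suppose each $\psi\in\mathcal C$ is assigned a line $\ell_\psi\ge\psi$, in such a way that $\sum_t\psi_t\le\ell_{U,V}$ implies $\sum_t\ell_{\psi_t}\le r\ell_{U,V}$. Then (6) holds.*

*Proof.* By the martingale property,
$$\mathbb E\sum_t\psi_t(\alpha_t)\le\mathbb E\sum_t\ell_{\psi_t}(\alpha_t)=\mathbb E\sum_t\ell_{\psi_t}(\alpha_k)\le r\,\ell_{U,V}(\alpha_0).\qquad∎$$

**Lemma 5.** *Such an assignment always exists with $r=3/2$.*

*Proof.* Put $\alpha_-=U/(U+2V)$ and $\alpha_+=2U/(2U+V)$. Let $\ell_{u_\pm,v_\pm}$ be the tangents to $\psi$ at $\alpha_\pm$. By concavity,
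$$x:=(u_+-u_-)/U\ge0,\qquad y:=(v_--v_+)/V\ge0.$$
Let $w=y^2/(x^2+y^2)$, or $w=0$ if $x=y=0$. Assign to $\psi$ the line $\ell_{u,v}=w\ell_{u_+,v_+}+(1-w)\ell_{u_-,v_-}$, which lies above $\psi$. Since $wx\le y/2$ and $(1-w)y\le x/2$,
$$u=u_-+wxU\le u_-+\frac{U}{2V}v_-=\frac{\psi(\alpha_-)}{1-\alpha_-},$$
$$v=v_++(1-w)yV\le v_++\frac V{2U}u_+=\frac{\psi(\alpha_+)}{\alpha_+}.$$
If $\sum_t\psi_t\le\ell_{U,V}$, the assigned values of $u$ sum to at most $\ell_{U,V}(\alpha_-)/(1-\alpha_-)=\frac32U$. Likewise, the values of $v$ sum to at most $\frac32V$. ∎

*Proof of the upper bounds in Theorem 2.* Part 1 follows from Corollary 1 and Lemmas 4 and 5.

For part 2, let $\psi_B\le\ell_{U,V}$ with $U,V>0$. Take $\alpha=U/(U+V)$, so that $\ell_{U,V}(\alpha)=2(1-\alpha)U=2\alpha V$. For an adversary accepted under $B^{\oplus n}$, write $\operatorname{err}(\varepsilon)=p+e^\varepsilon q$, where $p=\mathbb P(S\le\varepsilon)$ and $q=\mathbb E[e^{-S};S>\varepsilon]$. Hölder's inequality on these two events, together with (1), gives
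$$p^{1-\alpha}+q^\alpha\ge\mathbb Ee^{-\alpha S}\ge e^{-n\ell_{U,V}(\alpha)}.$$
So either $p\ge2^{-1/(1-\alpha)}e^{-2nU}$ or $q\ge2^{-1/\alpha}e^{-2nV}$. Hence $N(\mathcal L,B^{\oplus n})\preceq D_{2nU+O(1),\,2nV+O(1)}$, and Lemma 3 applies with any $s>2$. ∎

### 6.2 Lower Bounds

*Proof of the lower bounds in Theorem 2.* Fix an integer $M\ge3$ and let $p=e^{-a}\le1/4$. We use three symmetric queries:

- $R$ names a dataset, and is wrong with probability $p^M$.
- $A$ outputs $\bot$ with probability $p$, and otherwise runs $R$.
- $D_{a,a}$ outputs $\bot$ with probability $p$, and otherwise names the dataset.

Consider the outcome $(\bot,\text{first})$ of $A\oplus R$ and the outcome $(\text{first},\bot)$ of $A\oplus D_{a,a}$. Each has probability at least $p/2$ under $P$ and at least $p^{M+1}/2$ under $Q$. Since $\operatorname{err}(\varepsilon)=\sum_y\min\{P(y),e^\varepsilon Q(y)\}$, both compositions are dominated by
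$$B_a:=D_{a+\ln2,\ (M+1)a+\ln2}.$$

For part 1, take $\alpha_0=\alpha_1=1/M$ and $L_1=A$. Let $\alpha_2\in\{\zeta,1/2\}$ have mean $1/M$. Choose $L_2=R$ if $\alpha_2=1/2$, and $L_2=D_{a,a}$ otherwise. We have $\psi_A(1/M)\ge a-\ln3$ and $\psi_R(1/2)\ge Ma/2-\ln2$. As $\zeta\to0$, the value of this plan tends to at least
$$(a-\ln3)+\Big(1-\frac2M\Big)a+\frac2M\Big(\frac{Ma}2-\ln2\Big)=\Big(3-\frac2M\Big)a-O(1).$$
Meanwhile $\psi_{B_a}(1/M)=2a+\ln2$. By Theorem 1, the rate approaches $3/2$ as $a,M\to\infty$.

For part 2, take $p=2e^{-n}$, so that $B_a\preceq D_{1,M+1}^{\oplus n}$. The adversary asks $A$. It then asks $R$ if the answer was "first", and $D_{a,a}$ otherwise. It guesses the first dataset exactly when the second answer is "first".

This test errs with probability at most $3p^2$ under $P$ and at most $p^{2M}$ under $Q$. Domination by $D_{1,M+1}^{\oplus m}$, evaluated at $\varepsilon=Mm$, therefore requires
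$$e^{-m}\le3p^2+e^{Mm}p^{2M}.$$
So $m\ge\frac{2M}{M+1}n-O(1)$. Let $M\to\infty$. ∎

### 6.3 Two Implications

Taking $B=G_1$ in Theorem 2 gives the following. We do not claim that these constants are optimal for Gaussian budgets.

**Corollary 2.** *As $\mu\to\infty$, the natural $\mu$-GDP filter is $(\sqrt{3/2}+o(1))\mu$-GDP for every tame family, and $(\sqrt2+o(1))\mu$-GDP for arbitrary queries.*

The formula can also be evaluated for particular families.

**Corollary 3.** *The family $\{\mathrm{Id},G_1,D_{1,0},D_{0,1}\}$ has rate exactly $4/3$ for the total variation budget $D_{1,1}$.*

*Proof.* The cone consists of the curves $g\alpha(1-\alpha)+\ell_{u,v}$ with $g,u,v\ge0$. Assign to such a curve the line $\ell_{u+g/4,\,v+g/4}$. If a sum of curves is at most $1$, evaluating it at $1/4$ and $3/4$ shows that the assigned lines sum to at most $4/3$. Lemma 4 gives the upper bound.

For the lower bound, play $\frac{16}9\alpha(1-\alpha)$ at $\alpha_0=\alpha_1=1/2$. Then move close to $0$ or $1$ with equal probability, and play $\frac89(1-\alpha)$ or $\frac89\alpha$ respectively. Both paths sum to at most $1$, and the value approaches $\frac49+\frac89=\frac43$. ∎

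## 7 Upper Bound for an Arbitrary Budget

**Theorem 3.** *There is a universal integer $C$ such that, for every PLD $B$, every integer $j\ge1$ and every $\varepsilon\ge0$,*
$$\delta_{N(\mathcal L_{\rm all},B)}(\varepsilon)\le\delta_{B^{\oplus Cj}}(\varepsilon)+2^{-j}.$$

The theorem also applies with the datasets exchanged. For an $(\varepsilon,\delta)$ budget with $0<\delta\le1/2$, it gives $(\chi\varepsilon,\chi\delta)$-DP with $\chi=O(\log(1/\delta))$, so it contains [RHL+26, Theorem 17]. The constant $C$ in our proof is large.

**Proof overview.** We find a scale $\sigma$ at which the budget's loss fluctuates. We cut the interaction each time its loss rises by a large multiple of $\sigma$. Each completed segment costs $O(1)$ copies of $B$, and the number of segments has a geometric tail.

Put $c=1/320$, and assume $B\ne\mathrm{Id}$. If $\delta_B(\sigma)>c(1-e^{-\sigma})$ for all $\sigma>0$, then $B$ has mass at least $c$ at $\infty$. In that case $\delta_{B^{\oplus m}}\ge1-(1-c)^m$ and the theorem holds. Otherwise, by continuity, we can fix $\sigma>0$ with
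$$\delta_B(\sigma)=c(1-e^{-\sigma}).$$
We will use the elementary inequality
$$(1-e^{\varepsilon-z})_+\le(1-e^{\varepsilon-\varepsilon'})+(1-e^{\varepsilon'-z})_+\qquad(\varepsilon\le\varepsilon').\tag{7}$$

### 7.1 Useful Lemmata

**Lemma 6.** *For each $K\ge1$ there is $m=m(K)$, independent of $B$, such that some randomized test $T$ on $B^{\oplus m}$ has $P(T)\ge1/2$ and $Q(T)\le e^{-K\sigma}P(T)$. Consequently, for all PLDs $L$ and all real $\varepsilon$,*
$$\delta_L(\varepsilon-K\sigma)\le2\,\delta_{L\oplus B^{\oplus m}}(\varepsilon).$$

*Proof.* Some event of $B$ has probabilities $p$ and $q$, under $P$ and $Q$, with $p-e^\sigma q=c(1-e^{-\sigma})$.

Suppose $\sigma\ge4$. Then $p\ge c/2$ and $q\le e^{-\sigma}p$. Let $T$ accept when the event occurs in at least $mp/2$ copies. The Chebyshev and Chernoff bounds give
$$P(T)\ge1-\frac8{cm},\qquad Q(T)\le(2e^{1-\sigma})^{mp/2}\le e^{-cm\sigma/8}.$$
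A large enough $m$ works.

Suppose $\sigma<4$. Then $p-q\ge c\sigma/5$. With probability $1/2$ report the indicator of the event, and otherwise report a coin of bias $1-(p+q)/2$. This is randomized response with log-odds $a\ge p-q$. Let $T$ be the majority of an odd number $m$ of such bits, so $P(T)\ge1/2$. If $W$ is a sum of $m$ fair signs, then
$$\frac{P(T)}{Q(T)}=\frac{\mathbb Ee^{a|W|/2}}{\mathbb Ee^{-a|W|/2}}\ge e^{c\sigma\mathbb E|W|/10}.$$
Again a large enough $m$ works.

For the last claim, intersect $T$ with an event attaining $\delta_L(\varepsilon-K\sigma)$. ∎

**Lemma 7.** *If $Z\sim L\preceq B$, then $\mathbb P(Z>2\sigma)\le c$ and $\mathbb P(Z<-K\sigma)\le2/K$ for all $K>0$.*

*Proof.* The first bound follows from $(1-e^{-\sigma})\mathbb P(Z>2\sigma)\le\delta_L(\sigma)$. For the second, $\mathbb Ee^{-Z}\le1$ and (7) give
$$K\sigma\,\mathbb P(Z<-K\sigma)\le\mathbb E(e^{-Z}-1)_+\le\delta_L(0)\le(1-e^{-\sigma})+\delta_L(\sigma)\le2\sigma.\qquad∎$$

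**Lemma 8.** *If $L_1\oplus\dots\oplus L_k\preceq B$ and $\varepsilon\ge0$, then*
$$\sum_t\delta_{L_t}(\varepsilon+2^{16}\sigma)\le\tfrac1{16}\delta_{B^{\oplus64}}(\varepsilon).$$

*Proof.* Consider independent losses with laws $A_t$, whose partial sums $S_t$ all stay in $[-a,b]\ni0$ with probability at least $1/2$. Stopping at the first exit time $\tau$ is a post-processing. So for $\varepsilon\ge b$,
$$\delta_{\bigoplus_tA_t}(\varepsilon)\ge\sum_t\mathbb E\big[\delta_{A_t}(\varepsilon-S_{t-1});\tau\ge t\big]\ge\frac12\sum_t\delta_{A_t}(\varepsilon+a).$$

For the sequence $(L_t)$, Lemma 7 applied to the stopped experiment shows that $[-8\sigma,2\sigma]$ is such an interval. Hence $\sum_t\delta_{L_t}(\varepsilon+8\sigma)\le2\delta_B(\varepsilon)$ for $\varepsilon\ge2\sigma$.

Among $64$ copies of $B$, each loss leaves $[-512\sigma,2\sigma]$ with probability at most $1/128$. So $[-2^{15}\sigma,128\sigma]$ is such an interval for them. Hence $\delta_B(\varepsilon+2^{15}\sigma)\le\frac1{32}\delta_{B^{\oplus64}}(\varepsilon)$ for $\varepsilon\ge128\sigma$.

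Combine the two bounds, using that profiles are non-increasing. ∎

**Lemma 9.** *Let $K_0=4/c^2$. For every adversary accepted under $B$, the running loss ever exceeds $K_0\sigma$ with probability at most $1/16$.*

*Proof.* Stop the adversary at the first crossing, and let $S$ be its final loss. Interpret $e^{i\xi\infty}$ as $0$, and write $\widehat L(\xi)=\mathbb E_{Z\sim L}e^{i\xi Z}$.

Let $|\xi|\le\xi_0:=c^2/(2\sigma)$. For $L\preceq B$, Lemma 7 gives $\mathbb P(|Z|>2\sigma/c)\le2c$. Therefore $|1-\widehat L(\xi)|\le5c$. This applies to every accepted composition, so $e^{i\xi S_t}/\prod_{s\le t}\widehat L_s(\xi)$ is a bounded martingale of mean one. It follows that
$$|1-\mathbb Ee^{i\xi S}|\le\frac{5c}{1-5c}\le10c.$$
Averaging over $|\xi|\le\xi_0$ gives $\mathbb E[1-\sin(\xi_0S)/(\xi_0S)]\le10c$. The integrand is non-negative, and it is at least $1/2$ when $S>2/\xi_0=K_0\sigma$. The probability of a crossing is thus at most $20c=1/16$. ∎

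### 7.2 Putting Things Together: Proof of Theorem 3

Put $K_1=K_0+2^{16}$ and $B'=B^{\oplus(64+m(K_1))}$. Fix an adversary with finitely many rounds and PLD $\Pi$. Divide its rounds into segments, ending a segment as soon as the loss accumulated within it exceeds $K_0\sigma$.

Condition on the history at the start of a segment. The continuation is itself accepted under $B$. Let $F$ be the event that the segment is completed, let $H$ be its loss, and set
$$g(\varepsilon)=\mathbb E\big[(1-e^{\varepsilon-H})_+;F\big].$$
Lemma 9 gives $\mathbb P(F)\le1/16$. For $\varepsilon\ge K_1\sigma$, we sum over the possible last rounds of the segment and use Lemmas 8 and 6:
$$g(\varepsilon)\le\mathbb E\sum_t\delta_{L_t}(\varepsilon-K_0\sigma)\le\tfrac1{16}\delta_{B^{\oplus64}}(\varepsilon-K_1\sigma)\le\tfrac18\delta_{B'}(\varepsilon).$$
For $\varepsilon<K_1\sigma$, inequality (7) and Lemma 6 with $L=\mathrm{Id}$ give
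$$g(\varepsilon)\le\tfrac1{16}(1-e^{\varepsilon-K_1\sigma})+g(K_1\sigma)\le\tfrac14\delta_{B'}(\varepsilon).$$
So for every PLD $L$ and every $\varepsilon$,
$$\mathbb E[\delta_L(\varepsilon-H);F]=\mathbb E_{Z\sim L}\,g(\varepsilon-Z)\le\tfrac14\delta_{L\oplus B'}(\varepsilon).\tag{8}$$

If exactly $i$ segments are completed, the total loss is at most $H_1+\dots+H_i+K_0\sigma$. Apply (8) to these segments from last to first, starting with $L=\mathrm{Id}$. This case then contributes at most $4^{-i}\delta_{B'^{\oplus i}}(\varepsilon-K_0\sigma)$ to $\delta_\Pi(\varepsilon)$. More than $j$ segments are completed with probability at most $16^{-j}$. Summing over $0\le i\le j$ and using Lemma 6 once more,
$$\delta_\Pi(\varepsilon)\le(1-e^{\varepsilon-K_0\sigma})_++\tfrac23\,\delta_{B'^{\oplus(j+1)}}(\varepsilon)+16^{-j}.\tag{9}$$

This proves the theorem for $\varepsilon\ge K_0\sigma$. For $0\le\varepsilon<K_0\sigma$, there are two cases.

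- **Case I: $K_0\sigma\le1/12$.** Lemma 6 with $K=13K_0$ gives $\delta_{B^{\oplus m(K)}}(\varepsilon)\ge\frac12(1-e^{-12K_0\sigma})\ge3K_0\sigma$. So the first term of (9) is at most $\frac13\delta_{B^{\oplus m(K)}}(\varepsilon)$, and the theorem follows.
- **Case II: $K_0\sigma>1/12$.** Take $K=200K_0$, so that $K\sigma\ge\varepsilon+16$. Repeat the test of Lemma 6 independently $16j$ times, and accept if at least $4j$ repetitions accept. Under $P$ this rejects with probability at most $e^{-2j}$, by Hoeffding's inequality. Under $Q$ it accepts with probability at most $2^{16j}e^{-4jK\sigma}\le e^{-\varepsilon-2j}$. Hence $\delta_{B^{\oplus16jm(K)}}(\varepsilon)\ge1-2^{-j}$, and the claimed bound is trivial. ∎

## 8 Spending a Budget $k$ Times

Each accepted query is dominated by $B$, so ordinary composition gives $N_k(\mathcal L,B)\preceq B^{\oplus k}$. This bound would hold even if the filter checked each query separately against the whole budget. Nevertheless, it is tight.

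**Theorem 4.** *Let $k\ge2$, $K\ge1$ and $\varepsilon_0>0$. There are a finite family $\mathcal L$ of symmetric, finitely supported queries, a symmetric $\varepsilon_0$-DP budget $B$, and $\varepsilon>0$ such that*
$$\delta_{N_k(\mathcal L,B)}(\varepsilon)>K\,\delta_{B^{\oplus(k-1)}}(\varepsilon).$$

In particular, no constant can replace $Cj$ in Theorem 3.

The construction gives every pair of rounds a random offset, which the earlier round creates and the later round cancels. With only $k-1$ copies, two rounds must share a copy, and the many possible values of their offset are then counted only once.

*Proof.* Fix an integer $q>Kk^k$. Choose positive reals $a_t$ for $t\in[k]$ and $b_{st}$ for $s<t$, jointly linearly independent over $\mathbb Q$. For $\xi\in[q]^{\binom k2}$, put
$$w_t(\xi)=a_t+\sum_{u>t}\xi_{tu}b_{tu}-\sum_{s<t}\xi_{st}b_{st}.$$
Take the $b_{st}$ small enough that every $w_t(\xi)$ is positive. For every $\xi$, we have $\sum_tw_t(\xi)=z^*:=\sum_ta_t$.

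Let $X_t(\xi)$ be the set of values of $w_t$ obtained from $\xi$ by varying the coordinates $\xi_{tu}$ with $u>t$. This set depends only on $(\xi_{st})_{s<t}$. Let $Y$ be the set of all sums $\sum_{t\in I}x_t$, where $\emptyset\ne I\subseteq[k]$ and $x_t\in X_t(\xi)$ for some common $\xi$. Rescale so that $\max Y\le\varepsilon_0$.

For finite $X\subset(0,\infty)$, let $L_X$ put mass $\theta^x$ at $x$ and mass $e^{-x}\theta^x$ at $-x$, for each $x\in X$. It puts the remaining mass at $0$. For small $\theta>0$ this is a symmetric PLD. Our queries are the $L_{X_t(\xi)}$, and our budget is $B=L_Y$.

*Every branch is legal.* Fix $\xi$, and take independent $Z_t\sim L_{X_t(\xi)}$. The sum $\sum_t(Z_t)_+$ lies in $Y\cup\{0\}$, and it determines all of its summands. Indeed, the coefficient of $a_t$ shows whether $Z_t>0$. Once these are known, the coefficients of the $b_{tu}$ determine each positive $Z_t$, because $\xi$ is fixed.

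So the sum equals any given $y\in Y$ with probability at most $\theta^y$. The profile of the composition at any $\varepsilon\ge0$ is therefore at most
$$\sum_{y\in Y}\theta^y(1-e^{\varepsilon-y})_+=\delta_B(\varepsilon).$$
By symmetry, the composition is dominated by $B$.

*The adversary.* In round $t$ it asks $L_{X_t(\xi)}$, using the coordinates of $\xi$ read so far. If the loss is positive, it reads $(\xi_{tu})_{u>t}$ from that loss. Otherwise it stops. There are $q^{\binom k2}$ runs with $k$ positive losses. Each has probability $\theta^{z^*}$ and total loss $z^*$. So for $\varepsilon<z^*$,
$$\delta_{N_k(\mathcal L,B)}(\varepsilon)\ge q^{\binom k2}\theta^{z^*}(1-e^{\varepsilon-z^*}).\tag{10}$$

*The $k-1$ copies.* Choose $\varepsilon\in(0,z^*)$, independently of $\theta$, so that no sum of $k-1$ elements of $Y\cup\{0\}$ lies in $(\varepsilon,z^*)$. Let $R$ be the number of tuples $(y_1,\dots,y_{k-1})\in(Y\cup\{0\})^{k-1}$ with sum $z^*$. Replacing each loss by its positive part gives, as $\theta\to0$,
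$$\delta_{B^{\oplus(k-1)}}(\varepsilon)\le(R+o(1))\,\theta^{z^*}(1-e^{\varepsilon-z^*}).\tag{11}$$

In such a tuple, each $a_t$ occurs in exactly one entry $y_{\pi(t)}$. The number $b_{st}$ can occur only in $y_{\pi(s)}$ and $y_{\pi(t)}$. If $\pi(s)\ne\pi(t)$, its two coefficients are $i$ and $-i$ for some $i\in[q]$. If $\pi(s)=\pi(t)$, its coefficient must be zero.

By the pigeonhole principle, the second case occurs for at least one pair. Hence $R\le k^kq^{\binom k2-1}$. Comparing (10) and (11) for small $\theta$ completes the proof. ∎

## 9 Conclusion and Future Directions

Total ordering decides whether a natural filter is exactly free. When it is not, the first-order overhead for tame families and standard budgets is the constant in a martingale inequality. The sharp universal bounds are $3/2$ for tame families and $2$ in general. For a single budget, the sharp bound is the number of rounds.

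Two questions remain open. We have shown that the number of copies needed at additive error $\gamma$ is unbounded and is $O(\log(1/\gamma))$, but we have not determined its order of growth. It would also be useful to evaluate the formula of Theorem 1 for subsampled Gaussian queries under a GDP budget.

## A Proof of Lemma 3

Write $N=N(\mathcal L,B^{\oplus n})$, $m=\lceil rn\rceil$ and $d=\mathbb E_{Z\sim B}Z\in(0,\infty]$. The hypotheses are preserved by exchanging the datasets. So it suffices to prove $\delta_N(\varepsilon)\le\delta_{B^{\oplus m}}(\varepsilon)$ for all $\varepsilon\ge0$, once $n$ is large.

**Case I: $\varepsilon=mz$ with $0\le z<sd/r$.** Let $I(z)=\sup_{0<\alpha<1}(\psi_B(\alpha)-\alpha z)$. Then $\psi_B\le\ell_{I(z),I(z)+z}$. The inequality $\min\{1,x\}\le x^\alpha$ gives
$$\operatorname{err}_{B^{\oplus m}}(mz)\le e^{-mI(z)}.$$

The function $I$ is continuous and non-increasing. It is also bounded away from zero on $[0,sd/r)$. If $d=\infty$, this is because $B$ has an atom at $\infty$, so $I\ge\psi_B(0+)>0$. If $d<\infty$, it is because $\psi_B(0+)=0$ and $\psi_B'(0+)=d>sd/r$.

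We can therefore fix finitely many points $z_i$ in this interval such that every $z$ in it has some $z_i\le z$ with $sI(z_i)\le rI(z)$. Apply the hypothesis to the finitely many pairs $(I(z_i),I(z_i)+z_i)$. For large $n$,
$$\operatorname{err}_N(mz)\ge e^{-snI(z_i)}\min\{1,e^{mz-snz_i}\}\ge e^{-mI(z)}\ge\operatorname{err}_{B^{\oplus m}}(mz).$$

**Case II: $d<\infty$ and $\varepsilon=ny$ with $y\ge sd$.** This covers all remaining $\varepsilon\geq 0$. Put
$$\Lambda(\lambda)=\ln\mathbb E_{Z\sim B}e^{\lambda Z},\qquad J(y)=\sup_{\lambda\ge0}(\lambda y-\Lambda(\lambda)).$$
The function $J$ is convex, vanishes for $y\le d$, and is positive for $y>d$. Let $S_m\sim B^{\oplus m}$. By (1) and the definition of $\delta$,
$$\delta_N(ny)\le e^{-nJ(y)},\qquad\delta_{B^{\oplus m}}(ny)\ge\tfrac12\mathbb P(S_m\ge ny+1).$$

We first handle all $y\ge\bar y$, for a constant $\bar y$. Recall that $B=B_0\oplus G_\mu$.

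- If $\mu=0$, take $\bar y=\max\operatorname{supp}B>0$. Letting $\lambda\to\infty$ in (1) shows that no accepted adversary has loss above $n\bar y$. So $\delta_N(ny)=0$.
- If $\mu>0$, then $J(y)=(1+o(1))y^2/(2\mu^2)$ as $y\to\infty$. The Gaussian summand gives $-\frac1n\ln\delta_{B^{\oplus m}}(ny)\le(1+o(1))y^2/(2r\mu^2)$, uniformly in $n$. Since $r>1$, a large $\bar y$ works.

Finally, let $sd\le y<\bar y$. Cramér's theorem [DZ98, §2.2] states that $-\frac1m\ln\mathbb P(S_m\ge mz)\to J(z)$ for every $z<\sup\operatorname{supp}B$. The convergence is locally uniform, because the functions are monotone and the limit is continuous. Hence, uniformly in $y$,
$$\delta_{B^{\oplus m}}(ny)\ge e^{-nrJ(y/r)-o(n)}.$$
Jensen's inequality gives $\Lambda(\lambda)\ge\lambda d$, so
$$rJ(y/r)\le J(y-(r-1)d)\le J(y)-J(sd).$$
The second step uses convexity and $J(sd-(r-1)d)=0$. Since $J(sd)>0$, the desired inequality holds for all large $n$. ∎
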